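# Nearly linear convergence without error bounds for tame Lipschitz functions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a locally Lipschitz function on $\mathbb R^n$ can be minimized from its values and subgradients when it is tame, for instance semialgebraic. No weak convexity, error bound or nondegeneracy is assumed. We give a parameter-free descent method that, if the initial level set is bounded, comes within $\varepsilon$ of a Clarke critical value after $O(\log^n(1/\varepsilon)\log\log(1/\varepsilon))$ oracle calls. The implied constant depends only on $n$, but the bound is asymptotic: it holds for $\varepsilon$ below a threshold that depends on the function and the run. For semialgebraic and subanalytic functions, the iterates converge to one critical point with the same order of effort. A similar bound, with a data-dependent constant, holds for global minimization over a box with tame Lipschitz constraints. In contrast, a Łojasiewicz inequality with exponent in $(0,1)$ does not by itself allow any first-order method to guarantee more than a polynomial rate, even in the plane.

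**Key words:** descent methods, aggregate subgradients, error bound, o-minimal structure, oracle complexity, nearly linear convergence.

**AMS subject classifications:** 90C26, 90C56, 90C60, 49J52, 65K05

## 1 Introduction

The subject of this work is the problem

$$\min\ f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and *tame*. This class, recalled in § 2, contains all locally Lipschitz semialgebraic and subanalytic functions. The function is known only through an oracle that, given $y$, returns $f(y)$ and one arbitrary Clarke subgradient $g\in\partial f(y)$.

Fast convergence for (1) is usually derived from an error bound. Atenas, Sagastizábal, Silva and Solodov [1] prove linear convergence for a broad family of descent sequences, including the serious steps of bundle methods. They assume weak convexity, a subdifferential error bound, and separation of isocost surfaces. Xu, Li and Pong [22] extend this analysis to weakly convex functions with the Kurdyka–Łojasiewicz (KL) property. As for the proximal method [2], the rate obtained is linear for KL exponents up to $1/2$ and polynomial for larger ones. Neither analysis counts the oracle calls made between descent steps.

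Tame functions have the KL property [15, 3], and this is how tameness normally enters convergence rates. We show that tameness gives much more. For one method, every tame locally Lipschitz $f$ with bounded initial level set, and all sufficiently small $\varepsilon$, at most

$$4\,\bigl(6\log_2(1/\varepsilon)\bigr)^n\,\log_2\log_2(1/\varepsilon) \tag{2}$$

oracle calls bring $f(x_k)$ within $\varepsilon$ of its limit, which is a critical value (Theorem 5.3). No KL exponent appears in (2). Following [7, 13], we call a rate *nearly linear* when the effort is bounded by a power of $\log(1/\varepsilon)$.

The method bisects a box $Q$ to depth $m$, one coordinate inside another, guided by the signs of aggregate subgradients. If $f$ is convex with Lipschitz constant $L$, the best point $y$ found in this way satisfies

$$f(y)\le f(z)+L\,2^{-m}\operatorname{diam}Q \tag{3}$$

for all $z\in Q$. Our central result, Theorem 4.1, gives the same inequality for tame functions. It holds for each point $z$, every sufficiently small box containing $z$, and every $m$. The admissible size of the box does not depend on $m$.

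Earlier fast rates that count all oracle calls need more structure. Davis and Jiang [7] obtain local nearly linear convergence under quadratic growth and a smooth substructure; see also [13]. Linear rates for convex piecewise smooth functions with quadratic growth are given in [24, 16], and [10] obtains faster local rates from higher-order models. For general Lipschitz functions, the known bounds concern approximate stationarity. They are polynomial in $1/\varepsilon$ for randomized methods [23], while deterministic methods need exponentially many calls in $n$ [14]. Even smooth functions in the plane require polynomially many calls in the worst case [21]. We know of no earlier nearly linear rate valid for all tame Lipschitz functions.

Davis and Jiang [7] ask whether the KL inequality alone makes a locally linearly convergent subgradient method possible. Theorem 7.2 answers negatively for every exponent in $(0,1)$. Thus (2) cannot be deduced from the KL property.

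Our upper bound has two limitations. It is asymptotic, and we do not estimate when it takes effect. Also, the power of the logarithm is $n$, so the faster methods cited above remain preferable when their hypotheses hold. We do not know whether this power can be lowered for the whole tame class.

Several ingredients are classical. Nested bisection is an old device for convex problems and for contractions; see, e.g., [20]. Aggregation comes from bundle methods [12], and our certificates are a structured form of the accuracy certificates of [18]. Arguments by curve selection are standard in singularity theory [17, 15]. The lower bound uses a hidden path, as in [11, 21], revealed one piece per query, as in [5]. The new observation is that the certificates of nested bisection remain certificates when they are differentiated along a definable curve.

Section 2 recalls the facts on tame functions that we need. Nested bisection is described in § 3, and (3) is proved in § 4. The descent method is analyzed in § 5, constraints are treated in § 6, and § 7 contains the lower bound.

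As for notation, $x^j$ is the $j$th component of $x\in\mathbb R^n$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for its dual, and $|\cdot|$ for the Euclidean norm. A *box* is a product of compact intervals, $Q(z,r):=\{y:\|y-z\|\le r\}$, and diameters refer to $\|\cdot\|$. A point $x$ is *critical* if $0\in\partial f(x)$. The map $\partial f$ is locally bounded and upper semicontinuous, with nonempty compact convex values.

## 2 Tame functions

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^d$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are the finite unions of points and intervals. A map is definable if its graph is. The structure is *polynomially bounded* if each definable function on $\mathbb R$ is $O(t^N)$ as $t\to+\infty$, for some $N$. We fix one structure throughout; the algorithms do not depend on it.

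**Definition 2.1** (Tame functions). *A function on $\mathbb R^n$ is tame if its restriction to every box is definable.*

Continuous semialgebraic and subanalytic functions are tame in a polynomially bounded structure. Larger structures also contain flat functions such as $e^{-1/t^2}$.

Any set described by a first-order formula involving definable sets is definable. In particular, if $f$ is tame and locally Lipschitz, the graph of $\partial f$ over a box is definable. Items (i)–(iii) below can be found in [8, 9], and item (iv) in [6, Theorem 5.8].

**Proposition 2.2** (Standard facts).

*(i) If $A$ is definable and $a\in\operatorname{cl}A\setminus A$, there is a definable curve $(0,1)\to A$ that tends to $a$ at $0$.*

*(ii) A definable function $h:(0,1)\to\mathbb R$ is $C^1$ on some interval $(0,\tau_0)$, on which each of $h$ and $h'$ has constant sign (positive, negative or zero).*

*(iii) If the structure is polynomially bounded, $h$ is definable, and $h(\tau)\to0$ as $\tau\downarrow0$, then there is $\beta\in(0,1]$ such that $|h(\tau)|\le\tau^\beta$ for all small $\tau$.*

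*(iv) If $f$ is tame and locally Lipschitz and $y(\cdot)$ is a $C^1$ curve, then for almost every $\tau$,*

$$(f\circ y)'(\tau)=\langle g,y'(\tau)\rangle\quad\text{for all }g\in\partial f(y(\tau)).$$

The next consequence allows us to differentiate inequalities.

**Lemma 2.3** (Sign of the derivative). *If $h:(0,1)\to\mathbb R$ is definable and tends to $0$ at $0$, then $h(\tau)$ and $h'(\tau)$ have the same sign for all small $\tau$.*

*Proof.* Near $0$ the derivative has constant sign, and $h(\tau)=\int_0^\tau h'$. □

Tameness implies neither an error bound nor the validity of cutting planes. Consider the weakly convex function $f(u,v)=|v-u^2|+u^4$, whose only critical point is the origin. At $y=(u,u^2)$ it has the subgradient $(4u^3,0)$, so the error bound of [1] fails. It also has the subgradient $g=(4u^3-2u,1)$, with $\langle g,0-y\rangle=u^2-4u^4>0$ for small $u\ne0$. The usual cut $\langle g,x-y\rangle\le0$ therefore removes the minimizer, at points $y$ arbitrarily close to it.

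## 3 Nested bisection and its certificates

Let $Q=\prod_{j=1}^n[a^j,b^j]$ be a box and let $m\ge1$ be an integer.

**Procedure 3.1** (Nested bisection). For $1\le j\le n+1$, the routine $\mathrm{Agg}(u)$ takes a list $u$ of $j-1$ coordinates and returns a vector of $\mathbb R^n$. If $j=n+1$, it calls the oracle at $u$ and returns the subgradient received. If $j\le n$, it proceeds as follows.

1. Set $t_-=a^j$ and $t_+=b^j$, and compute $G_\pm=\mathrm{Agg}(u,t_\pm)$. If $G_-^j\ge0$, return $G_-$. Otherwise, if $G_+^j\le0$, return $G_+$.
2. Repeat $m$ times: set $t=(t_-+t_+)/2$ and $G=\mathrm{Agg}(u,t)$. If $G^j<0$, replace $(t_-,G_-)$ by $(t,G)$. Otherwise replace $(t_+,G_+)$ by $(t,G)$.
3. Return the convex combination of $G_-$ and $G_+$ whose $j$th component is zero.

The procedure runs $\mathrm{Agg}$ on the empty list. Its output $y(Q,m)$ is a queried point with the least value of $f$.

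Step 3 is well defined because $G_-^j<0\le G_+^j$ throughout Step 2. The procedure makes at most $(m+2)^n$ oracle calls. It stores $O(n^2)$ numbers and solves no subproblems.

Our analysis uses at most $2^n$ of the queried points, indexed by binary words. For a word $v$, we write $v0$ and $v1$ for its two extensions by one letter, and $v|j$ for its prefix of length $j$.

**Definition 3.2** (Certificates). *Consider a real number $t_v$ for each word $v$ of length $1,\dots,n$. For each $\omega\in\{0,1\}^n$, consider a vector $g_\omega\in\mathbb R^n$ and a weight $\lambda_\omega\ge0$, with $\sum_\omega\lambda_\omega=1$. Put*

$$y_\omega:=(t_{\omega|1},\dots,t_{\omega|n}),\qquad G:=\sum_\omega\lambda_\omega g_\omega,\qquad p_v:=\sum_{\omega:\ \omega|j=v}\lambda_\omega g_\omega^j\quad(v\text{ of length }j\ge1).$$

*For $v$ of length less than $n$, put $q_v:=p_{v0}+p_{v1}$. These data form a certificate at $z\in\mathbb R^n$, with mesh $\mu\ge0$ and margin $s\ge0$, if for $j=1,\dots,n$ and all words $v$ of length $j-1$,*

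$$|t_{v1}-t_{v0}|\le\mu, \tag{4a}$$

$$q_v\,(t_{v0}-z^j)\le-s\,|q_v|. \tag{4b}$$

The points $y_\omega$ need not be close to one another, even if $\mu=0$. Indeed, for nearly equal values of an outer coordinate, the inner bisections may end in different valleys of $f$.

**Lemma 3.3** (Existence of certificates and a basic estimate).

*(i) Whatever vectors the oracle returns, a run of Procedure 3.1 determines data as in Definition 3.2 in which each $y_\omega$ is a queried point and $g_\omega$ is a vector returned there. Whenever $Q(z,s)\subseteq Q$, these data form a certificate at $z$ with margin $s$ and mesh $2^{-m}\operatorname{diam}Q$.*

*(ii) Every certificate at $z$ with mesh $\mu$ and margin $s$ satisfies*

$$\sum_\omega\lambda_\omega\langle g_\omega,y_\omega-z\rangle\le\mu\max_\omega\|g_\omega\|_1-s\|G\|_1. \tag{5}$$

*Proof.* To each call of $\mathrm{Agg}$ with $j\le n$ we attach two of its subcalls, labeled $0$ and $1$, with weights that sum to one. If the call ends in Step 3, take the subcalls that produced the final $G_-$ and $G_+$, with the weights used there. If it ends in Step 1, take the subcall whose output is returned twice, with weights $1/2$.

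Starting from the initial call, each word $v$ of length at most $n$ now designates a call. Let $G_v$ be its output and $\lambda_v$ the product of the weights leading to it. For nonempty $v$, let $t_v$ be the last entry of its argument. For $\omega$ of length $n$, put $g_\omega=G_\omega$.

By downward induction, $\lambda_vG_v$ is the sum of $\lambda_\omega g_\omega$ over all $\omega$ with prefix $v$. Hence $q_v=\lambda_vG_v^j$ when $v$ has length $j-1$. If the call $v$ ends in Step 3, then $q_v=0$ and $t_{v1}-t_{v0}=2^{-m}(b^j-a^j)$. If it ends in Step 1, then $t_{v0}=t_{v1}$, and

$$\text{either}\quad q_v\ge0,\ \ t_{v0}=a^j\le z^j-s,\qquad\text{or}\quad q_v\le0,\ \ t_{v0}=b^j\ge z^j+s.$$

In all cases (4) holds, which proves (i).

For (ii), group the terms by coordinate and prefix. The left-hand side of (5) equals

$$\sum_{j=1}^n\ \sum_{v\in\{0,1\}^{j-1}}\Bigl(q_v(t_{v0}-z^j)+p_{v1}(t_{v1}-t_{v0})\Bigr).$$

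By (4), this is at most $-s\sum_v|q_v|+\mu\sum_v|p_{v1}|$. The numbers $q_v$ with $v$ of length $j-1$ add up to $G^j$, so $\sum_v|q_v|\ge\|G\|_1$. Finally, $\sum_v|p_{v1}|\le\sum_\omega\lambda_\omega\|g_\omega\|_1$. □

For convex $f$, the subgradient inequality turns (5) into (3). For $\rho$-weakly convex $f$, the same argument leaves an error of order $\rho(\operatorname{diam}Q)^2$, which does not decrease with $m$. The next section avoids the subgradient inequality altogether.

## 4 A local comparison principle

We allow a different function at each point of a certificate, as this will be needed for constraints.

**Theorem 4.1** (Comparison principle for tame functions). *Let $z\in\mathbb R^n$ and $L,\eta\ge0$. For each $\omega\in\{0,1\}^n$, let $h_\omega$ be tame and locally Lipschitz. Then there is $r\in(0,1]$ with the following property. Suppose that a certificate at $z$ has mesh $\mu\le r$ and margin $s\le r$, that $\|G\|_1\ge\eta$, and that*

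$$y_\omega\in Q(z,r),\qquad g_\omega\in\partial h_\omega(y_\omega),\qquad\|g_\omega\|_1\le L\qquad\text{for all }\omega.$$

*Then, for at least one $\omega$,*

$$h_\omega(y_\omega)\le h_\omega(z)+L\mu-\eta s.$$

*Proof.* Let $A$ be the set of tuples $\bigl((t_v),(g_\omega),(\lambda_\omega),\mu,s\bigr)$ that satisfy the hypotheses with $r=1$ and for which

$$h_\omega(y_\omega)-h_\omega(z)-L\mu+\eta s>0\quad\text{for all }\omega. \tag{6}$$

This is a bounded definable subset of a finite-dimensional space.

Suppose that no $r$ has the stated property. Taking counterexamples for $r\downarrow0$ and passing to a subsequence, we find a point of $\operatorname{cl}A$ at which $\mu=s=0$ and $y_\omega=z$ for all $\omega$. By (6), this point is not in $A$. Proposition 2.2(i) gives a definable curve in $A$ that tends to it as the parameter $\tau$ decreases to $0$.

From now on, all the data are functions of $\tau$, and primes denote derivatives. We take $\tau$ so small that Proposition 2.2(ii) and Lemma 2.3 apply to the finitely many functions considered below.

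We claim that, for each such $\tau$, the numbers $t_v'$, together with the *undifferentiated* $g_\omega$ and $\lambda_\omega$, form a certificate at the origin with mesh $\mu'$ and margin $s'$. The quantities $p_v$, $q_v$ and $G$ are the same for the old and the new data.

The functions $\mu$, $s$ and $\mu\pm(t_{v1}-t_{v0})$ are nonnegative and tend to $0$. By Lemma 2.3,

$$\mu'\ge0,\qquad s'\ge0,\qquad|t_{v1}'-t_{v0}'|\le\mu'.$$

Next, each $q_v$ has constant sign. If $q_v>0$, then (4b) says that $z^j-t_{v0}-s\ge0$. This function tends to $0$, so $t_{v0}'\le-s'$. If $q_v<0$, the same reasoning applied to $t_{v0}-z^j-s\ge0$ gives $t_{v0}'\ge s'$. In both cases, and trivially if $q_v=0$,

$$q_v\,t_{v0}'\le-s'|q_v|.$$

This proves the claim.

The points of the new certificate are the velocities $y_\omega'$. Lemma 3.3(ii) therefore yields

$$\sum_\omega\lambda_\omega\langle g_\omega,y_\omega'\rangle\le L\mu'-\eta s'. \tag{7}$$

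On the other hand, the left-hand side of (6) is positive and tends to $0$. Lemma 2.3 gives

$$(h_\omega\circ y_\omega)'>L\mu'-\eta s'\quad\text{for all }\omega.$$

By Proposition 2.2(iv), for almost every small $\tau$ we have $(h_\omega\circ y_\omega)'=\langle g_\omega,y_\omega'\rangle$ for all $\omega$. Averaging with the weights $\lambda_\omega$ at such a $\tau$ contradicts (7). □

**Corollary 4.2** (Bisection on small boxes). *Let $f$ be tame and locally Lipschitz, let $z\in\mathbb R^n$, and let $L$ bound $\|g\|_1$ for all subgradients at points of $Q(z,1)$.*

*(i) There is $r>0$ such that, for every box $Q$ with $z\in Q\subseteq Q(z,r)$ and every $m\ge1$,*

$$f(y(Q,m))\le f(z)+L\,2^{-m}\operatorname{diam}Q.$$

*(ii) If $z$ is not critical, there are $r,\eta>0$ such that, whenever $Q(z,s)\subseteq Q\subseteq Q(z,r)$ and $m\ge1$,*

$$f(y(Q,m))\le f(z)-\eta s+L\,2^{-m}\operatorname{diam}Q.$$

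*Proof.* If $Q\subseteq Q(z,r)$ and $m\ge1$, the certificate of Lemma 3.3(i) has mesh and margin at most $r$. For (i), apply Theorem 4.1 with $h_\omega=f$ and $\eta=s=0$.

For (ii), let $2\eta:=\min\{\|g\|_1:g\in\partial f(z)\}>0$. Subgradients at points near $z$ lie in the convex set $\partial f(z)+\{g:\|g\|_1\le\eta\}$. Hence $\|G\|_1\ge\eta$ when $r$ is small, and Theorem 4.1 applies again. □

The proof of Theorem 4.1 uses only the definability of the subdifferential and the chain rule. It therefore also covers definable conservative fields, which model the output of automatic differentiation [4].

## 5 A descent method and its rate of convergence

The radius in Corollary 4.2 is unknown, and it need not be locally bounded away from zero as $z$ varies. The method therefore tries a few radii at each iteration, and then takes a proximal step over the points found. Put

$$\delta_k:=2^{-2^k}\quad(k\ge0),\qquad\text{so that }\ \delta_0=\tfrac12\ \text{ and }\ \delta_{k+1}=\delta_k^2.$$

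**Algorithm 5.1** (Descent by nested bisection). Given $x_0$, set $P_0=\{x_0\}$. For $k\ge1$, compute

$$y_{k,j}=y\bigl(Q(x_{k-1},\delta_j),\,2^{k+1}\bigr),\qquad j=0,\dots,k-1, \tag{8a}$$

$$P_k=P_{k-1}\cup\{y_{k,0},\dots,y_{k,k-1},w_k\}, \tag{8b}$$

$$x_k\in\operatorname*{arg\,min}_{y\in P_k}\ \bigl\{f(y)+\delta_k\|y-x_{k-1}\|\bigr\}. \tag{8c}$$

The point $w_k$ is arbitrary. It may come from another method or from a global search, and the choice $w_k=x_0$ amounts to omitting it.

The next lemma shows that one of the radii in (8a) is eventually suitable.

**Lemma 5.2** (Choice of the radius). *Let $f$ be tame and locally Lipschitz, let $K$ be a box, and let $f^*\ge\min_Kf$. Let $L$ bound $\|g\|_1$ for all subgradients at points of $K+Q(0,1)$. There is a definable function $\psi$, with $\psi(t)\to0$ as $t\downarrow0$, such that the following holds for all small $t>0$. For each $x\in K$ with $f(x)\le f^*+t$, there is an index $j$ with $t^2<\delta_j\le\psi(t)$ and*

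$$f\bigl(y(Q(x,\delta_j),m)\bigr)\le f^*+L\,2^{-m}\quad\text{for all }m\ge1.$$

*Proof.* Let $Z:=\{z\in K:f(z)\le f^*\}$. Call a pair $(z,r)\in Z\times(0,1]$ *good* if $r$ has the property of Theorem 4.1 for $z$, $L$, $\eta=0$ and $h_\omega=f$. This property is expressed by a first-order formula, so the set of good pairs is definable. For each $z\in Z$, all sufficiently small $r$ give good pairs.

For $x\in K$ and $t>0$, let $R(x,t)$ be the set of $r\in[t,1/2)$ for which there is $z\in Z$ such that $\|x-z\|\le r^2$ and $(z,2r)$ is good. Define

$$\sigma(x,t):=\inf\bigl(R(x,t)\cup\{1\}\bigr),\qquad\psi(t):=t+\sup\{\sigma(x,t):x\in K,\ f(x)\le f^*+t\}.$$

Both functions are definable.

Suppose that $\psi(t)\not\to0$. Then there are $c>0$, $t_i\downarrow0$ and $\xi_i\in K$ with $f(\xi_i)\le f^*+t_i$ and $\sigma(\xi_i,t_i)\ge c$. We may assume that $\xi_i\to z\in Z$. Fix $r<\min\{c,1/2\}$ such that $(z,2r)$ is good. Then $r\in R(\xi_i,t_i)$ for large $i$, a contradiction.

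Now let $t$ be so small that $\psi(t)<1$, and let $x$ be as in the statement. There is $r\in R(x,t)$ with $r\le\psi(t)$; let $z$ be an associated point. Let $j$ be the least index with $\delta_j\le r$. Since $r<1/2$, we have $j\ge1$ and $\delta_j=\delta_{j-1}^2>r^2\ge t^2$. Hence

$$z\in Q(x,\delta_j)\subseteq Q(z,2r).$$

The pair $(z,2r)$ is good, so the estimate of Corollary 4.2(i) applies to this box. It gives the result, because $f(z)\le f^*$ and $2\delta_j\le1$. □

**Theorem 5.3** (Global convergence and asymptotic nearly linear rate). *Let $f$ be tame and locally Lipschitz, and suppose that $\{x:f(x)\le f(x_0)\}$ is bounded. Every run of Algorithm 5.1 has the following properties.*

*(i) The sequence $\{f(x_k)\}$ is non-increasing, with a finite limit $f^*$. Every cluster point of $\{x_k\}$ is critical and has value $f^*$.*

*(ii) For all large $k$, $f(x_k)-f^*\le2^{-2^k}$. For all sufficiently small $\varepsilon>0$, the total number of oracle calls made until $f(x_k)\le f^*+\varepsilon$ is at most (2).*

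*(iii) If the structure is polynomially bounded, in particular if $f$ is semialgebraic or subanalytic, then $\{x_k\}$ converges to a critical point $x^*$. There are $C,\beta>0$ such that*

$$\|x_k-x^*\|\le C\,2^{-\beta2^k}\quad\text{for all }k.$$

*Thus $\|x_k-x^*\|\le\varepsilon$ after $O(\log^n(1/\varepsilon)\log\log(1/\varepsilon))$ oracle calls as $\varepsilon\downarrow0$, with a constant depending on $n$ and $\beta$.*

*(iv) If $\{w_k\}$ is dense in a set containing a global minimizer of $f$, then $f^*=\min f$.*

*Proof.* Since $x_{k-1}\in P_k$, (8c) gives the descent condition

$$f(x_k)+\delta_k\|x_k-x_{k-1}\|\le f(x_{k-1}).$$

The iterates therefore stay in a box $K$, their values decrease to a finite limit $f^*\ge\min_Kf$, and all cluster points have value $f^*$. If $y\in P_k$, then $f^*\le f(y)+\delta_i\|y-x_{i-1}\|$ for all $i>k$. Letting $i\to\infty$ shows that

$$f(y)\ge f^*\quad\text{for all }y\in\textstyle\bigcup_kP_k. \tag{9}$$

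Item (iv) follows by continuity. From now on, let $L$ be as in Lemma 5.2. Note that the depth $m=2^{k+1}$ in (8a) satisfies $2^{-m}=\delta_k^2$.

Suppose that a cluster point $z$ is not critical. Take $r$ and $\eta$ from Corollary 4.2(ii), and fix $j$ with $2\delta_j\le r$. For infinitely many $k>j$ we have $\|x_{k-1}-z\|\le\delta_j/2$, and then

$$Q(z,\delta_j/2)\subseteq Q(x_{k-1},\delta_j)\subseteq Q(z,r).$$

For these $k$, $f(y_{k,j})\le f^*-\eta\delta_j/2+L\delta_k^2$. This contradicts (9) when $k$ is large, and (i) is proved.

To prove (ii), apply Lemma 5.2 at $x=x_{k-1}$, with

$$t_k:=\max\{\delta_{k-1},\,f(x_{k-1})-f^*\}\to0.$$

For large $k$, it provides an index $j$ with $\delta_k\le t_k^2<\delta_j\le\psi(t_k)$. In particular $j<k$, so $y_{k,j}$ is computed in (8a). Comparing $x_k$ with $y_{k,j}$ in (8c), we obtain

$$\bigl(f(x_k)-f^*\bigr)+\delta_k\|x_k-x_{k-1}\|\le\delta_k\bigl(L\delta_k+\psi(t_k)\bigr). \tag{10}$$

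Both terms on the left are nonnegative, and $L\delta_k+\psi(t_k)\to0$. Hence $f(x_k)-f^*\le\delta_k$ for large $k$.

The number of oracle calls in the first $k$ iterations, including those at $x_0$ and at the points $w_i$, is at most

$$1+k+\sum_{i=1}^ki\,(2^{i+1}+2)^n\le1+k+k\,3^n\,(2\cdot2^{kn}-2)\le2k\,(3\cdot2^k)^n.$$

For $\varepsilon\le1/4$, take $k=\lceil\log_2\log_2(1/\varepsilon)\rceil$. Then $\delta_k\le\varepsilon$, $2^k\le2\log_2(1/\varepsilon)$ and $k\le2\log_2\log_2(1/\varepsilon)$. This gives (2).

For (iii), note that (ii) implies $t_k=\delta_{k-1}$ for large $k$. By Proposition 2.2(iii), $\psi(t)\le t^\beta$ for small $t$, with $\beta\in(0,1]$. So (10) gives

$$\|x_k-x_{k-1}\|\le(L+1)\,\delta_{k-1}^\beta\quad\text{for large }k.$$

Since $\delta_{k+i}\le2^{-i}\delta_k$, the steps are summable and the distance from $x_k$ to the limit $x^*$ is $O(\delta_k^\beta)$. The limit is critical by (i), and the calls are counted as above. □

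## 6 Application to constrained global optimization

Let $X$ be a box, let $f$ and $c$ be tame and locally Lipschitz, and consider

$$\min\ f(x)\quad\text{subject to}\quad c(x)\le0,\ \ x\in X. \tag{11}$$

Finitely many equalities and inequalities can be put in this form by using absolute values and a maximum. An oracle call now returns values and subgradients of both functions.

Given $\varepsilon\in(0,1)$ and an integer $\ell\ge1$, divide each side of $X$ into $\ell$ equal parts. Run Procedure 3.1 on each of the $\ell^n$ resulting boxes, with depth $m=\lceil\log_2(1/\varepsilon)\rceil$ and the usual switching rule: at $y$, use a subgradient of $c$ if $c(y)>\varepsilon$, and of $f$ otherwise. Among all queried points with $c(y)\le\varepsilon$, output one with the least value of $f$.

**Theorem 6.1** (Global solution without constraint qualification). *Suppose that (11) is feasible, with optimal value $f_{\rm opt}$. There is $\ell_0$, depending only on $f$, $c$ and $X$, such that for all $\ell\ge\ell_0$ and all $\varepsilon\in(0,1)$ the output $y$ exists and satisfies*

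$$c(y)\le\varepsilon,\qquad f(y)\le f_{\rm opt}+\varepsilon.$$

*The number of oracle calls is at most $\ell^n\bigl(\lceil\log_2(1/\varepsilon)\rceil+2\bigr)^n$.*

*Proof.* Let $z$ solve (11), and let $L$ bound $\|g\|_1$ for the subgradients of $f$ and $c$ on $X$. Apply Theorem 4.1 with $\eta=0$ to each of the finitely many families with $h_\omega\in\{f,c\}$. Let $r$ be the smallest of the radii obtained, and take $\ell_0\ge\max\{1/r,L\}\operatorname{diam}X$.

For $\ell\ge\ell_0$, a box of the subdivision that contains $z$ lies in $Q(z,r)$. By Lemma 3.3(i), the run on this box gives a certificate at $z$ with margin $0$, whose mesh satisfies $\mu\le r$ and $L\mu\le\varepsilon$. Let $h_\omega$ be the function selected at $y_\omega$ by the switching rule. By Theorem 4.1,

$$h_\omega(y_\omega)\le h_\omega(z)+\varepsilon\quad\text{for some }\omega.$$

For this $\omega$ we cannot have $h_\omega=c$, since then $\varepsilon<c(y_\omega)\le c(z)+\varepsilon\le\varepsilon$. Thus $h_\omega=f$, so $c(y_\omega)\le\varepsilon$ and $f(y_\omega)\le f_{\rm opt}+\varepsilon$. The count of calls follows from that of Procedure 3.1. □

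If $\ell$ is allowed to tend to infinity, however slowly, as $\varepsilon\downarrow0$, the conclusion holds for all small $\varepsilon$ without knowledge of $\ell_0$. This does not contradict the worst-case cost of order $\varepsilon^{-n}$ for Lipschitz global minimization [19], where the hard function changes with $\varepsilon$. The narrow wells $\min\{0,\|x-z\|-\delta\}$ show that $\ell_0$ cannot be bounded in terms of the Lipschitz constant and the algebraic degree alone.

## 7 The Łojasiewicz inequality alone is not enough

In this section, a *method* is a rule that chooses each query point in $\mathbb R^2$ from the function values and gradients already received, and possibly, in a measurable way, from a random seed. We construct hard functions by repeatedly moving the minimizer of $|x|^p$ along a thin hidden path. Discs and operator norms are Euclidean.

**Lemma 7.1** (Hiding a point). *For every sufficiently large integer $M$, there is a random pair $(T,e)$, taking finitely many values, where $T$ is a $C^\infty$ diffeomorphism of $\mathbb R^2$ and $e\in\mathbb R^2$, such that:*

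*(i) $T$ is the identity outside a compact subset of the open unit disc;*

*(ii) $T(x)=x-e$ on the disc $E:=\{x:|x-e|\le M^{-3}\}$, which lies in the open unit disc;*

*(iii) the norms of $DT$, $(DT)^{-1}$ and $D^2T$ are everywhere at most $M^9$;*

*(iv) any deterministic rule that evaluates $(T,DT)$ at $M$ adaptively chosen points queries a point of $E$ with probability at most $1/M$.*

*Proof.* Fix $C^\infty$ functions $\chi,a,b:\mathbb R\to[0,1]$ such that:

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
- $a$ is supported in $[-3/4,3/4]$, $a=1/2$ on $[3/8,5/8]$, and $a'\le1/2$;
- $b$ is supported in $[-1,1]$ and $b=1$ on $[-1/2,1/2]$.

Let $v_0=0$, and let $v_1,\dots,v_M$ be independent and uniform on $\{l/(4M^2):l=1,\dots,M^2\}$. Put $u_i:=1/8+i/(8M)$, $\zeta:=1/(20M^2)$, and

$$\varphi(u):=\sum_{i=1}^M(v_i-v_{i-1})\,\chi\bigl(8M(u-u_{i-1})\bigr).$$

Thus $\varphi=0$ for $u\le1/8$ and $\varphi=v_M$ for $u\ge1/4$. On $[u_{i-1},u_i]$ it is a convex combination of $v_{i-1}$ and $v_i$. Define

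$$S(u,v):=(u,\,v+\varphi(u)),\qquad H(u,v):=\bigl(u-a(u)\,b(v/\zeta),\,v\bigr),$$

and set $T:=S\circ H\circ S^{-1}$ and $e:=(1/2,v_M)$.

The first component of $H$ has $u$-derivative at least $1/2$, so $H$ and $T$ are diffeomorphisms. The map $T$ is the identity outside the tube

$$\Sigma:=\{(u,v):|u|\le3/4,\ |v-\varphi(u)|\le\zeta\},$$

which is a compact subset of the open unit disc. This proves (i).

For $M\ge40$ we have $M^{-3}\le\zeta/2$, so $E\subseteq\Sigma\cap\{u>u_M\}$. For $(u,v)\in E$, the map $H\circ S^{-1}$ gives $(u-1/2,\,v-v_M)$, a point fixed by $S$. This proves (ii).

The first and second derivatives of $S^{\pm1}$ are $O(M)$ and $O(M^2)$, respectively. Also, $DH$ and $(DH)^{-1}$ are $O(M^2)$, and $D^2H$ is $O(M^4)$. By the chain rule, the three quantities in (iii) are $O(M^8)$, with absolute constants. This proves (iii) for large $M$.

For (iv), note that $H$ never increases the first coordinate. Hence $(T,DT)$ on the half-plane $\{u\le u_i\}$ depends only on $v_1,\dots,v_i$. Consider a modified run, in which the $i$th query $(u,v)$ is answered correctly if $u\le u_i$, and as if $T$ were the identity otherwise. (Extend the rule arbitrarily to inconsistent answers.) In this run, the $i$th query depends only on $v_1,\dots,v_{i-1}$. Call it *lucky* if it lies in $\Sigma\cap\{u>u_i\}$.

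For $u>u_i$, the number $\varphi(u)$ is a convex combination of at most two of $v_i,\dots,v_M$, one of which has coefficient at least $1/2$. Condition on $v_1,\dots,v_{i-1}$, which fixes the query, and then on all remaining variables except that one. The $M^2$ possible values of $\varphi(u)$ are at least $1/(8M^2)>2\zeta$ apart. At most one of them makes the query lucky.

So, with probability at least $1-1/M$, none of the $M$ queries is lucky. In that case all the modified answers are correct, the modified run is the true run, and no query lies in $E$. □

**Theorem 7.2** (Polynomial lower bound under the Łojasiewicz inequality). *For each $\theta\in(0,1)$ there is $\kappa>0$ with the following property. For every method, there is a coercive $C^1$ function $f:\mathbb R^2\to[0,\infty)$ such that:*

*(i) $f$ has a single critical point $x^*$, $f(x^*)=0$, and $|\nabla f|\ge f^\theta$ on $\{f\le1\}$;*

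*(ii) if $\theta>1/2$, then $f$ is $C^2$ and weakly convex; if $\theta\le1/2$, then the error bound $|x-x^*|\le2|\nabla f(x)|$ holds on $\{f\le1\}$;*

*(iii) almost surely, the queries $y_1,y_2,\dots$ of the method satisfy*

$$\min_{i\le N}f(y_i)\ge N^{-\kappa}\quad\text{for all large }N.$$

*Proof.* Choose $p\in(1,1/(1-\theta))$, with $p>2$ if $\theta>1/2$. Then choose $\gamma\in(0,1)$ so small that

$$p-1+\gamma\le p\theta,\qquad p>1+\gamma,\qquad\text{and}\quad p>2+2\gamma\ \text{ if }\theta>1/2. \tag{12}$$

Let $M_k:=2^{2^k}$ and $s_k:=M_k^{-9/\gamma}$. Then $M_k^9=s_k^{-\gamma}$ and $s_{k+1}=s_k^2\le s_kM_k^{-3}$. Fix a large $k_0$, and for $k\ge k_0$ draw independent pairs $(T_k,e_k)$ from Lemma 7.1 with $M=M_k$. Starting from $c_{k_0}=0$ and $f_{k_0}(x)=|x|^p$, define

$$\widetilde T_k(x):=c_k+s_kT_k\Bigl(\frac{x-c_k}{s_k}\Bigr),\qquad f_{k+1}:=f_k\circ\widetilde T_k,\qquad c_{k+1}:=c_k+s_ke_k.$$

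Let $B_k$ be the closed disc with center $c_k$ and radius $s_k$.

The diffeomorphism $\widetilde T_k$ is the identity outside $B_k$. It translates $B_{k+1}\subset\operatorname{int}B_k$ onto the disc with center $c_k$ and radius $s_{k+1}$. By induction,

$$f_k(x)=|x-c_k|^p\ \text{ on }B_k,\qquad f_k>s_k^p\ \text{ outside }B_k.$$

The discs $B_k$ shrink to a point $x^*$. Set $f:=f_k$ outside $B_k$, for each $k$, and $f(x^*):=0$. This defines a continuous function that is smooth away from $x^*$ and equals $|x|^p$ outside $B_{k_0}$.

We first verify (i) and (ii), for every outcome of the draws. On $B_k\setminus B_{k+1}$ we have $f=\rho^p$, where $\rho:=|\widetilde T_k(x)-c_k|\in(s_{k+1},s_k]$. Lemma 7.1(iii) and (12) give

$$f^\theta\le\rho^{p-1+\gamma}\le p\,\rho^{p-1}s_k^\gamma\le|\nabla f|\le p\,s_k^{p-1-\gamma}.$$

The upper bound tends to $0$, so $f$ is $C^1$ with $\nabla f(x^*)=0$. Outside $B_{k_0}$ we have $|\nabla f|=p|x|^{p-1}>0$, which is at least $f^\theta$ when $|x|\le1$. This proves (i).

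If $\theta>1/2$, the Hessian of $f$ on $B_k\setminus B_{k+1}$ is $O(s_k^{p-2-2\gamma})$, which tends to $0$. Then $f$ is $C^2$. Its Hessian is positive semidefinite outside $B_{k_0}$, hence bounded below everywhere, and $f$ is weakly convex.

If $\theta\le1/2$, then (12) implies $p\le2-2\gamma$. The inverse of $\widetilde T_k$ is $s_k^{-\gamma}$-Lipschitz and sends $c_k$ to $c_{k+1}$. Hence, on $B_k\setminus B_{k+1}$,

$$|x-x^*|\le s_k^{-\gamma}\rho+s_{k+1}\le2\rho^{1-\gamma}\le2\rho^{p-1+\gamma}\le2|\nabla f(x)|.$$

On the rest of the unit disc outside $B_{k_0}$, we have $|x-x^*|\le2|x|\le2|\nabla f(x)|$. This proves (ii).

For (iii), fix the seed of the method and the pairs with index less than $k$, so that $f_k$ is determined. Each query to $f_{k+1}$ can then be answered with one evaluation of $(T_k,DT_k)$. By Lemma 7.1(iv), with probability at least $1-1/M_k$, the first $M_k$ queries of the method applied to $f_{k+1}$ avoid $B_{k+1}$. In that case they are also its first $M_k$ queries when applied to $f$, and all have values greater than $s_{k+1}^p$.

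Since $\sum_k1/M_k<\infty$, the Borel–Cantelli lemma shows that, almost surely, this occurs for all large $k$. Given a large $N$, choose $k$ with $M_{k-1}<N\le M_k$. Then $M_k<N^2$, and

$$\min_{i\le N}f(y_i)\ge s_{k+1}^p=M_k^{-18p/\gamma}\ge N^{-\kappa},\qquad\kappa:=36p/\gamma.$$

By Fubini's theorem, there is one outcome of the draws for which this holds for almost every seed. The corresponding $f$ satisfies (i)–(iii). □

If a Gaussian starting point is included in the seed, (iii) holds for almost every starting point, so local linear convergence is excluded as well. The case $\theta=1/2$ shows that weak convexity cannot simply be deleted from the hypotheses of [1], whatever method is used. The case $\theta>1/2$ shows that weak convexity and a Łojasiewicz inequality together do not permit a nearly linear rate, which tameness does by Theorem 5.3.
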